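# On the Polynomial-Time Learnability of Spiking Neurons with Unknown Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

The behavior of a spiking neuron depends on the delays of its connections as well as on their weights. Fitting these parameters to a given set of examples is NP-hard. We show that a spiking neuron can nevertheless be learned in polynomial time when its inputs are Poisson spike trains, the standard random model of neural activity. The learner receives one bit per example, telling whether the neuron fired. It is not told when the neuron fired, and it asks no queries. For the neuron of Maass and Schmitt with periodic input we give a proper PAC-learning algorithm. It works for all real weights, delays, and thresholds, without any margin or nondegeneracy condition. For ongoing input observed in a time window we show that neurons with continuous pulses of unknown shape are also learnable, for all thresholds outside a set of arbitrarily small measure. Both running times are polynomial in the reciprocal of the error as well.

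## 1 Introduction and Definitions

A threshold gate can be trained efficiently because each example is a linear inequality for its weights. For a spiking neuron this fails in two ways. First, the unknown delays determine which weights are added together. Second, a positive example says only that the threshold was reached at *some* time. Even for known delays it is therefore a disjunction of many inequalities.

Maass and Schmitt (1999) showed that few examples suffice for training such a neuron, but that fitting it to these examples is intractable in the worst case. They closed with the expectation that provable positive learning results for spiking neurons would be hard to obtain. This article gives two such results. They rest on the observation that information about the hidden firing time can be recovered by comparing the frequencies of firing for slightly different spike timings.

### 1.1 The Neuron Model

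We use the neuron of (Maass and Schmitt, 1999), and allow each of its $n$ inputs to fire more than once. A *spike* is a pair $p=(i,s)$ of an input and a time. A *pattern* $x$ is a set of spikes. We write $x+p$ and $x-p$ for adding and deleting a spike.

Input $i$ has a weight $w_i\in\mathbb R$ and a delay $d_i\ge0$. It is *excitatory* if $w_i>0$ and *inhibitory* if $w_i<0$. The spike $(i,s)$ causes a *pulse* of height $w_i$ on the interval $[s+d_i,s+d_i+1)$. The endpoints of this interval are the *edges* of the pulse. The *state* $z(x,t)\in\mathbb N^n$ counts, for each input, the pulses that cover time $t$. The neuron *fires* at $t$ if its potential
$$V(x,t)=w\cdot z(x,t)$$
is at least the threshold $\theta\in\mathbb R$. We ask only whether the threshold is reached, so the model has no reset. In Section 3 the rectangular pulses are replaced by continuous ones.

### 1.2 Poisson Spike Trains

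In the random pattern $X$ the inputs fire according to independent Poisson processes with unknown constant rates $\lambda_1,\dots,\lambda_n$. The learner knows a bound $\Lambda\ge\max(1,\sum_i\lambda_i)$. We consider two stationary settings.

For *periodic input*, time is taken modulo a period $T\ge5$, so that spike times are phases. We put $f(x)=1$ if the neuron fires at some time. For *ongoing input*, time is the real line, and $f(x)=1$ if the neuron fires during the window $[0,T]$. In all other cases $f(x)=0$, and we call $x$ *silent*. An *example* is a pair $(X,f(X))$.

We need some facts about Poisson processes, all found in (Last and Penrose, 2011). Let $\int dp$ stand for $\sum_i\lambda_i\int ds$. *Mecke's formula* states that for $\varphi\ge0$
$$\mathbb E\sum_{p\in X}\varphi(p,X-p)=\int\mathbb E\,\varphi(p,X)\,dp. \tag{1}$$
The same holds for ordered pairs of distinct spikes, with a double integral.

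Next, let the spike times range over an interval. Let $X_{>p}$ consist of the spikes later than $p$, and put $D_pF=F(X+p)-F(X)$. By Theorem 1.5 of that article, bounded functions $F,G$ satisfy
$$\operatorname{Cov}(F,G)=\int\mathbb E\big[\,\mathbb E(D_pF\mid X_{>p})\,\mathbb E(D_pG\mid X_{>p})\,\big]\,dp. \tag{2}$$
This implies the *Poincaré inequality* $\operatorname{Var}F\le\int\mathbb E(D_pF)^2dp$. Call an event *decreasing* if it is preserved by deleting excitatory spikes and by adding inhibitory ones. Then (2) also implies *Harris' inequality*: decreasing events are nonnegatively correlated.

We write $\mathbb E[F;A]$ for $\mathbb E[F1_A]$.

### 1.3 Complexity of Learning

We work in the PAC model (Valiant, 1984) with the distributions just described. The *error* of a hypothesis $g$ is $\Pr(f(X)\ne g(X))$. Learning is *proper* if $g$ is computed by a neuron of the same kind as the target. Arithmetic operations on reals, including square roots, have unit cost.

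Some restriction on the distribution is natural. The consistency problem is NP-complete for two delay values (Maass and Schmitt, 1999) and for unrestricted delays (Šíma and Sgall, 2005). Moreover, Maass and Schmitt observed that distribution-free learning with arbitrary efficient hypotheses would yield a learning algorithm for DNF.

The closest positive results use more informative examples. Rostro *et al.* (2009) fit discrete-time neurons by linear programming when the output spike times are given, using a separate weight for every possible delay. Legenstein *et al.* (2005) analyze weight learning for Poisson input, also with prescribed output spikes. One-bit labels are used by the tempotron rule (Gütig and Sompolinsky, 2006). The capacity of that model is studied in (Rubin *et al.*, 2010). We know of no earlier polynomial-time guarantee for learning an unknown spiking neuron from such labels.

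General methods do not supply one either. The multiple-instance algorithm of Blum and Kalai (1998) requires independent instances, whereas successive states of a neuron differ in a single pulse. For unions of $k$ half-spaces under the uniform distribution on the cube, the bound of Kane (2014) gives time $n^{O(\log k/\varepsilon^2)}$, and it does not address delays.

In Section 2 we show that for periodic input every spiking neuron is properly learnable in polynomial time. The algorithm examines patterns in which two pulse edges almost coincide, so that the neuron fires for an instant only. The main step is to prove that a hypothesis which reproduces these rare instants reproduces almost all firing.

In Section 3 we treat ongoing input and continuous pulses, which may have a different unknown shape at each synapse. Section 4 contains concluding remarks.

We say that a task is solved *efficiently* if it is solved with probability at least $0.99$, in time polynomial in $n$, $T$, $\Lambda$ and the reciprocals of the other parameters named. Our algorithms make polynomially many estimates of means of variables with polynomially bounded variance. Each uses fresh examples and has inverse polynomial tolerance. By Chebyshev's inequality we may assume that all of them are within their tolerance.

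## 2 Learning the Weights and Delays of a Spiking Neuron

Throughout this section the input is periodic.

**Theorem 2.1** *There is an algorithm that, given $n$, $T\ge5$, $\Lambda$, $\varepsilon$, $\delta$ and examples of an arbitrary spiking neuron, outputs the weights, delays, and threshold of a spiking neuron that has error at most $\varepsilon$ with probability at least $1-\delta$. Its running time is polynomial in $n$, $T$, $\Lambda$, $1/\varepsilon$, and $\log(1/\delta)$.*

We determine first the signs of the weights, then the delays, and finally the weights and the threshold. The last two steps assume that the target is *$\gamma$-regular*, by which we mean
$$\Pr(f(X)=0\text{ and }X\text{ contains a spike of input }i)\ge\gamma\qquad\text{for all }i.$$
This assumption is removed in Section 2.6. Put $\Gamma=\Lambda T/\gamma$. By (1) and rotation invariance, the probability above is at most $\lambda_iT\Pr(f(X+p)=0)$ for any spike $p$ of input $i$. Hence regularity implies
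$$\Pr(f(X)=0)\ge\gamma,\qquad\lambda_i\ge\gamma/T,\qquad\Pr(f(X+p)=0)\ge1/\Gamma. \tag{3}$$

### 2.1 The Signs of the Weights

An input with little influence cannot simply be deleted, since it may contribute a large and almost constant potential. It can, however, be absorbed into the threshold.

**Lemma 2.2** *For each $\xi>0$ one can efficiently find a set of inputs with nonzero weights, together with the signs of these weights, such that the following holds. The target restricted to these inputs computes, for a suitable threshold, a function $f'$ with $\Pr(f\ne f')\le\xi$.*

**Proof.** Let $c_i$ be the covariance of $f(X)$ with the number of spikes of input $i$. By (1), $c_i$ is the integral of $\mathbb ED_pf$ over the spikes $p$ of input $i$. Here $D_pf\in\{0,\operatorname{sign}w_i\}$. Estimate each $c_i$ within $\kappa$. If the estimate exceeds $\kappa$ in absolute value, it reveals the sign of $w_i$. Otherwise $|c_i|\le2\kappa$, and we call $i$ *idle*. We keep the inputs that are not idle.

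Let $X'$ consist of their spikes, and put $\varphi=\Pr(f=1\mid X')$. The Poincaré inequality, applied for fixed $X'$, gives
$$\mathbb E\,\varphi(1-\varphi)\le\sum_{i\text{ idle}}|c_i|\le2n\kappa.$$
Let $U(t)$ be the potential caused by the idle inputs, and let $c$ be a median of $\max_tU(t)$. Define $f'$ using the threshold $\theta-c$.

The expected number of pairs of edges of different pulses within distance $\ell$ is at most $4\Lambda^2T\ell$. This equals $1/4$ for $\ell=1/(16\Lambda^2T)$. Thus with probability at least $1/4$ the set $\{t:U(t)\ge c\}$ has measure at least $\ell$. By rotation invariance,
$$\Pr(U(t)\ge c)\ge a:=1/(64\Lambda^2T^2)\qquad\text{for every }t.$$
Consequently $f'=1$ implies $\varphi\ge a$. On the other hand, $f'=0$ implies $1-\varphi\ge\Pr(\max U\le c)\ge1/2\ge a$. In both cases
$$\Pr(f\ne f'\mid X')\le\varphi(1-\varphi)/a.$$
It suffices to take $\kappa=a\xi/(2n)$. □

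Until Section 2.6 we assume that all weights are nonzero and that their signs are known.

### 2.2 Coincidences of Edges

Shifting the spikes of one input does not change the distribution of $X$. Hence the pulses form Poisson processes with rates $\lambda_i$, whatever the delays are. We identify each spike with its pulse.

The *rising edge* of a pulse is its start if it is excitatory and its end if it is inhibitory. The other edge is the *falling edge*. Let $\mathrm{up}_i(t)$ be the pulse of input $i$ with rising edge at $t$. Let $\mathrm{dn}_j(t)$ be the pulse of input $j$ with falling edge at $t$.

Suppose that we add to $x$ a rising edge of input $i$ just before a falling edge of input $j$ at time $0$. Between them there is a brief peak with state
$$\zeta_{ij}(x)=z(x,0)+1_{w_i>0}\,e_i+1_{w_j>0}\,e_j,$$
where $e_i$ is the $i$-th unit vector. For all $i,j$, possibly equal, define
$$B_{ij}=\{x:\ f(x+\mathrm{up}_i(0)+\mathrm{dn}_j(0))=0\ \text{ and }\ w\cdot\zeta_{ij}(x)\ge\theta\}.$$
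For $x\in B_{ij}$ the neuron fires at the peak and nowhere else. Exchanging the two edges changes the label.

There is one complication. An excitatory and an inhibitory pulse that start together also end together, so the exchange creates a second peak. We prevent this by doubling the length of the inhibitory pulse. Let $C_{ij}(\tau)$ consist of $\mathrm{up}_i(\tau)$, $\mathrm{dn}_j(0)$ and, if the two signs differ, a *guard*. The guard is $\mathrm{dn}_j(1)$ if $j$ is inhibitory and $\mathrm{up}_i(\tau-1)$ if $i$ is inhibitory. Put
$$A_{ij}=\{x:\ f(x+C_{ij}(0))=0\ \text{ and }\ w\cdot\zeta_{ij}(x)\ge\theta\}.$$
Since guards are inhibitory, $B_{ij}\subseteq A_{ij}$.

The learner cannot insert pulses, but it can wait for them. Fix $\eta\le1/(200\Lambda)$ and put $\rho=200\Lambda\eta$. A *trial* with offset $\tau$ proceeds as follows.

1. Take the pulses of $C_{ij}(\tau)$. Move the guard, if there is one, by $2\eta$ towards the pulse that it prolongs.
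2. Draw examples until one contains, for each of these pulses, exactly one pulse of the same input displaced from it by at most $\eta$.
3. Return the label, and the pattern with these two or three selected pulses deleted.

In all our uses the conditions in step 2 concern disjoint sets of possible spikes. An example therefore meets them with probability at least $(\eta\min_i\lambda_i)^3$. By (3), trials are efficient for regular targets.

A *probe* with offset $\tau$ consists of two trials, with offsets $\tau-4\eta$ and $\tau+4\eta$. Denote their results by $(X^-,Y^-)$ and $(X^+,Y^+)$. Below, $|\tau|$ is the distance from $0$ modulo $T$.

**Lemma 2.3**

*a) If $i\ne j$ and $|\tau|>6\eta$, then $\mathbb EY^--\mathbb EY^+\le\rho$.*

*b) If $|\tau|\le\eta$, then every function $q$ with $|q|\le1$ satisfies*
$$\big|\,\mathbb E[q(X^-)Y^-]-\mathbb E[q(X^+)Y^+]-\mathbb E[q(X);A_{ij}]\,\big|\le3\rho.$$

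**Proof.** Let $c^\pm$ be the selected pulses. The pattern $X^\pm$ is independent of $c^\pm$, and it is Poisson outside the sets examined in step 2. We can thus obtain both $X^-$ and $X^+$ from one Poisson pattern $X$ by deleting its spikes in these sets.

Regard $C_{ij}(\tau)$ as two *bars*, the first containing $\mathrm{up}_i(\tau)$ and the second containing $\mathrm{dn}_j(0)$. A guard belongs to the bar that it prolongs. Mark the four ends of the bars and the junction with the guard. Let $I$ be the set of times within $10\eta$ of a mark. All edges of $c^\pm$ lie within $7\eta$ of their marks, and a guard in $c^\pm$ overlaps its neighbor by between $0$ and $4\eta$.

The set $I$ has measure at most $100\eta$, so $X$ has an edge in $I$ with probability at most $\rho$. Assume that it has none. Then $X^\pm=X$, and the potentials of $X+c^-$ and $X+c^+$ agree outside $I$.

Each component of $I$ contains at most one mark of each bar. The overlap at a junction only lowers the potential. Hence the potential inside a component exceeds both of its values at the ends of the component only if the rising edge of one bar precedes the falling edge of the other there.

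In passing from $c^-$ to $c^+$, each edge of the first bar moves forward relative to each edge of the second. A peak can therefore disappear only if the rising edge of the first bar passes the falling edge of the second. The difference of these two times lies in $[\tau-6\eta,\tau-2\eta]$ for $c^-$ and in $[\tau+2\eta,\tau+6\eta]$ for $c^+$. If $|\tau|>6\eta$, no peak disappears, and $Y^-\le Y^+$. This proves a).

If $|\tau|\le\eta$, this peak is present in $X+c^-$, with state $\zeta_{ij}(X)$. It is absent from $X+c^+$ and from $X+C_{ij}(0)$. The other two ends of the bars lie in different components of $I$, so there is no further peak. Thus $Y^--Y^+=1_{A_{ij}}(X)$. The excluded event contributes at most $3\rho$ in b). □

### 2.3 Finding the Delays

The following perturbation bound is in the spirit of the Margulis–Russo formula. It shows that the relative delay of two inputs matters only to the extent that probes can detect it.

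**Lemma 2.4** *Let $f'$ arise from $f$ by adding $\Delta_i\in\mathbb R$ to each delay $d_i$. Then*
$$\Pr(f\ne f')\le T\sum_{i\ne j}\lambda_i\lambda_j\,|\Delta_i-\Delta_j|\,\Pr(B_{ij}).$$

**Proof.** Use the delays $d+r\Delta$ and let $r$ increase from $0$ to $1$. The label can change only when edges of two pulses meet. Almost surely this happens for finitely many $r$, not for $r=0$ or $r=1$, and only for inputs with $\Delta_i\ne\Delta_j$. Almost surely it also happens for just one pair of pulses at a time, since two different pairs differ in a spike whose time has a continuous distribution.

The states just before and after a meeting are those present at the meeting, together with those between the meeting edges. If the label changes, the pattern at the meeting is therefore silent, and an intermediate state reaches the threshold. This state must be a peak, formed by the rising edge of a pulse $p$ and the falling edge of a pulse $p'$. If their inputs are $i$ and $j$, the remaining pulses lie in $B_{ij}$ after the meeting time is rotated to $0$.

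We count these events by Mecke's formula for the pair $(p,p')$. For fixed $p,p',r$, the condition on the remaining pulses has probability $\Pr(B_{ij})$, by shift invariance. The number of $r$ at which the two edges meet, integrated over the time of $p$, is $|\Delta_i-\Delta_j|$. Integration over the time of $p'$ gives the factor $T$. □

**Theorem 2.5** *For a $\gamma$-regular target and each $\xi>0$, one can efficiently find delays $\hat d$ such that the neuron $(w,\hat d,\theta)$ has error at most $\xi$.*

Note that neither $w$ nor $\theta$ is known at this point.

**Proof.** For each ordered pair $i\ne j$ and each multiple $v$ of $\eta$ in $[0,T)$, perform probes with offset $v$ as if all delays were zero. Up to a rotation, these are probes with true offset $v+d_i-d_j$. Estimate $\mathbb EY^--\mathbb EY^+$ within $\rho$. If some estimate exceeds $2\rho$, *link* $i$ and $j$ and record the corresponding $v$.

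By Lemma 2.3(a), a recorded value satisfies $|v+d_i-d_j|\le6\eta$ modulo $T$. If $i$ and $j$ are not linked, Lemma 2.3(b) with $q=1$ gives $\Pr(B_{ij})\le\Pr(A_{ij})\le6\rho$.

Choose a spanning forest of the links. Give each root the delay $0$, and put $\hat d_j-\hat d_i=v$ modulo $T$ along its edges. There are representatives $\Delta_i$ of $\hat d_i-d_i$ modulo $T$ that differ by at most $6n\eta$ within a tree. If $12n\eta\le T$, they can be chosen to differ by at most $2T$ overall. Lemma 2.4 bounds the error by
$$T\Lambda^2(6n\eta+12T\rho).$$
This is at most $\xi$ for a suitable inverse polynomial $\eta$. □

### 2.4 Upper Bound for the Error

Once the delays are known, probes give access to states $\zeta_{ij}$ that are certain to reach the threshold. These states come from very special patterns, while typical positive examples may fire at many times. The next result shows that the special patterns suffice.

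**Theorem 2.6** *Let the target be $\gamma$-regular. Let $g$ be computed by a neuron with the same delays, weights $\hat w$ of the same signs, and threshold $\hat\theta$. If*
$$\Pr\big(X\in B_{ij}\text{ and }\hat w\cdot\zeta_{ij}(X)<\hat\theta\big)\le\mu\qquad\text{for all }i,j, \tag{4}$$
*then $\Pr(f=1,g=0)\le6\Gamma^4\sqrt\mu$.*

The first step of the proof is a Poisson analogue of the expansion of monotone sets (Ding and Mossel, 2014), which rests on the edge test of Goldreich *et al.* (2000). The second step uses the order of time to make room for moving a pulse.

**Proof.** We take the time of a spike to be the start of its pulse. For a spike $p$, let $(X^\uparrow,X^\downarrow)$ be $(X+p,X)$ if $p$ is excitatory, and $(X,X+p)$ if $p$ is inhibitory. Cut the circle at some point, so that $X_{>p}$ is defined.

**Claim.** Let $E$ and $M$ be disjoint events, with $M$ decreasing. For each $p$ let $M_p$ be an event that is determined by $X_{>p}$ and holds whenever $X^\downarrow\in M$. Then
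$$\Pr(E)\Pr(M)\le\int\Pr(X^\uparrow\in E,\ X^\downarrow\notin E,\ M_p)\,dp. \tag{5}$$

The left side equals $-\operatorname{Cov}(1_E,1_M)$. By (2), it is the integrated expectation of the product of
$$\mathbb E\big(1_E(X^\uparrow)-1_E(X^\downarrow)\mid X_{>p}\big)\quad\text{and}\quad\mathbb E\big(1_M(X^\downarrow)-1_M(X^\uparrow)\mid X_{>p}\big).$$
The first factor is at most $\Pr(X^\uparrow\in E,X^\downarrow\notin E\mid X_{>p})$. The second lies between $0$ and $1_{M_p}$. This proves the claim.

*Step 1: Localizing the firing.* Let $E=\{f=1,g=0\}$, and let $F(x)$ be the set of times at which the target fires. Let $E_1$ be the part of $E$ where $F$ lies in some arc of length $1$. Let $E_2$ be the part of $E$ where $F\subseteq[0,2)$. A random rotation shows that $\Pr(E_1)\le T\Pr(E_2)$.

Suppose that $X^\uparrow\in E$ and $X^\downarrow\notin E$. Since the signs agree, $g(X^\downarrow)=0$, and hence $f(X^\downarrow)=0$. Thus $F(X^\uparrow)$ lies inside the pulse $p$, and $X^\uparrow\in E_1$.

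Apply (5) with $M=\{f=0\}$ and with $M_p$ the sure event. Using (1) for the excitatory spikes, and then Cauchy–Schwarz with $\mathbb E|X|^2\le2(\Lambda T)^2$, we get
$$\gamma\Pr(E)\le\mathbb E[\,|X|;E_1]+\Lambda T\Pr(E_1)\le3\Lambda T\sqrt{\Pr(E_1)}.$$
Therefore
$$\Pr(E)\le3\Gamma\sqrt{T\Pr(E_2)}. \tag{6}$$

*Step 2: Making room.* Put $w_+=\max(0,w_1,\dots,w_n)$, and now let
$$M=\{V(X,t)+w_+<\theta\text{ for all }t\in[0,4)\}.$$
This is the intersection of four decreasing events, one for each unit interval. By (3), each has probability at least $1/\Gamma$. Harris' inequality gives $\Pr(M)\ge\Gamma^{-4}$. Clearly $M$ is disjoint from $E_2$.

Identify the circle with $(4-T,4]$. If $X^\uparrow\in E_2$ and $X^\downarrow\notin E_2$, then $X^\downarrow$ is again silent, because $F(X^\downarrow)\subseteq F(X^\uparrow)$ and $g(X^\downarrow)=0$. So $F(X^\uparrow)$ lies in the pulse $[a,a+1)$ of $p$, which forces $a\in(-1,2)$. For such $p$ put
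$$M_p=\{V(X,t)+w_+<\theta\text{ for all }t\in[a+1,4)\}.$$
This event depends only on pulses starting in $(a,4)$, and it is implied by $X^\downarrow\in M$. For other $p$ let $M_p$ be the sure event. The claim yields
$$\Gamma^{-4}\Pr(E_2)\le\int_{a\in(-1,2)}\Pr\big(X^\uparrow\in E_2,\ f(X^\downarrow)=0,\ M_p\big)\,dp. \tag{7}$$

*Step 3: Moving the pulse.* We show that the integrand in (7) is at most $\Lambda\mu$. Fix $p$ and assume the event in the integrand. Almost surely the edges of $X$ are distinct and different from $a+1$.

(i) Let $p$ belong to an excitatory input $i$. Then $X$ is silent. Let $t$ be the supremum of $F(X+p)\subseteq[a,a+1)$. This set is a nonempty finite union of half-open intervals, so $t>a$ and $t$ does not belong to it. By $M_p$, we also have $t<a+1$. Hence $t$ is the falling edge of a pulse $p'\in X$, say of input $j$.

We have $V(X,\cdot)+w_i<\theta$ on $[t,a+1)$ by the choice of $t$, and on $[a+1,t+1)$ by $M_p$. Thus
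$$X+\mathrm{up}_i(t)=(X-p')+\mathrm{up}_i(t)+\mathrm{dn}_j(t)$$
is silent. Rotate $t$ to $0$. Then $\zeta_{ij}(X-p')$ is the state of $X+p$ just before this time. The target fires in this state. The hypothesis does not, because $g(X+p)=0$. So the rotated pattern $X-p'$ lies in the event of (4).

(ii) Let $p$ belong to an inhibitory input $j$. Then $X+p$ is silent. Let $t$ be the first point of $F(X)\subseteq[a,a+1)$. It is the rising edge of a pulse $p'\in X$, say of input $i$.

The pulse $\mathrm{dn}_j(t)$ covers $F(X)$, as $p$ does. Thus
$$X+\mathrm{dn}_j(t)=(X-p')+\mathrm{up}_i(t)+\mathrm{dn}_j(t)$$
is silent. After rotation, $\zeta_{ij}(X-p')$ is the state of $X$ at time $t$. The target fires in this state and the hypothesis does not. Again the rotated pattern $X-p'$ lies in the event of (4).

In both cases $t$ ranges over an interval of length $1$. By (1) and (4), the expected number of such pulses $p'$ is at most $\Lambda\mu$. Now (7) gives $\Pr(E_2)\le3\Lambda^2\Gamma^4\mu$, and (6) gives
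$$\Pr(E)\le3\sqrt{3T}\,\Lambda\Gamma^3\sqrt\mu\le6\Gamma^4\sqrt\mu.\qquad\square$$

### 2.5 Finding the Weights

Probes supply averages of valid inequalities rather than the inequalities themselves. That averages suffice for learning half-spaces, even with exponentially small margin, is due to Blum *et al.* (1998); see also (Dunagan and Vempala, 2008). We prove the version that we need using the rescaling of Hoberg and Rothvoss (2017).

**Lemma 2.7** *Let $\mathcal A\subseteq\{-K,\dots,K\}^N$, where $N\ge2$, and assume that some $u$ satisfies $u\cdot a>0$ for all $a\in\mathcal A$. Suppose that a procedure, given $u$, either accepts $u$ or specifies a distribution on $\{a\in\mathcal A:u\cdot a\le0\}$. Then an accepted vector can be found with $O(N^4\log(NK))$ calls. The distributions are used only for estimating polynomially many means of functions bounded by $1$, with tolerance inverse polynomial in $N$.*

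**Proof.** We keep an invertible matrix $Q$, initially the identity. Write $u=Q^{\mathsf T}y$ and $\bar a=Qa/|Qa|$.

A *phase* starts with $y_0=0$ and has $r=(32N)^2$ steps. In step $k$, submit $Q^{\mathsf T}y_k$. If it is rejected, estimate the mean of $\bar a$ with Euclidean error at most $1/r$, and add the estimate to $y_k$ to obtain $y_{k+1}$. The exact mean has nonpositive inner product with $y_k$, and $|y_k|\le2k$. Hence $|y_{k+1}|^2\le|y_k|^2+8$.

Suppose that all $r$ vectors are rejected. Under the uniform mixture of the $r$ distributions,
$$|\mathbb E\bar a|\le\sqrt{8/r}+1/r\le1/(8N).$$
Call $y$ *feasible* if $y\cdot\bar a\ge0$ for all $a\in\mathcal A$. Every feasible $y$ satisfies
$$\mathbb E(y\cdot\bar a)^2\le|y|\,\mathbb E(y\cdot\bar a)\le|y|^2/(8N).$$
Estimate $\mathbb E\bar a\bar a^{\mathsf T}$ and add a small multiple of the identity. This gives a symmetric $H$ such that the eigenvalues of $H-\mathbb E\bar a\bar a^{\mathsf T}$ lie in $[0,1/(8N)]$. Factor $I+H=LL^{\mathsf T}$, and replace $Q$ by $L^{-1}Q$.

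The coordinates $y$ of a fixed vector $u$ become $L^{\mathsf T}y$. Since $\operatorname{tr}H\ge1$, this map multiplies volumes by at least $\sqrt2$. It multiplies the squared length of a feasible vector by at most $1+1/(4N)$.

By Cramer's rule, the system $u\cdot a\ge1$, $a\in\mathcal A$, has a solution of length $(NK)^{O(N)}$. The ball of radius $1/(NK)$ around this solution is feasible. Comparing the volume of its image after $k$ phases with that of an enclosing ball gives
$$2^{k/2}\le e^{k/8}(NK)^{O(N^2)}.$$
Hence there are $O(N^2\log(NK))$ phases. □

**Theorem 2.8** *For a $\gamma$-regular target with known delays, one can efficiently find a spiking neuron with error at most $\varepsilon$.*

**Proof.** Put $\mu=(\varepsilon/(7\Gamma^4))^2$ and $K=\lceil4\Lambda T/\mu\rceil$, so that $\Pr(|X|>K)\le\mu/4$. For each $z\in\{0,\dots,K+2\}^n$, let $\mathcal A$ contain $(z,-1)$ if $w\cdot z\ge\theta$, and $(-z,1)$ otherwise. Add the vectors $(\operatorname{sign}(w_i)e_i,0)$. If $\theta$ is lowered slightly, $(w,\theta)$ has positive inner product with all these vectors.

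We describe a procedure for Lemma 2.7. Let $u=(\hat w,\hat\theta)$ be given, and let $g$ be the corresponding hypothesis. If $\operatorname{sign}(w_i)\hat w_i\le0$ for some $i$, return the point mass at $(\operatorname{sign}(w_i)e_i,0)$. Otherwise consider the following events, each intersected with $\{|X|\le K\}$:

- The event $\{f=0,g=1\}$, with the vector $a=(-z(X,t),1)$, where $t\in[0,T)$ is the first firing time of $g$.
- For each $i,j$, the event $A_{ij}\cap\{\hat w\cdot\zeta_{ij}<\hat\theta\}$, with the vector $a=(\zeta_{ij}(X),-1)$.

On each event, $a\in\mathcal A$ and $u\cdot a\le0$. Expectations over the first event can be estimated directly. For the others we use Lemma 2.3(b) with $\tau=0$ and small $\eta$, including the conditions on $|X|$ and $\hat w\cdot\zeta_{ij}$ in $q$.

Estimate the probabilities of the events within $\mu/4$. If some estimate exceeds $\mu/2$, return the conditional distribution of $a$ on that event. The event has probability at least $\mu/4$, so conditional means can be estimated efficiently as quotients.

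Otherwise accept. In this case $\Pr(f=0,g=1)\le\mu$, and (4) holds because $B_{ij}\subseteq A_{ij}$. By Theorem 2.6 the error is at most $\mu+6\Gamma^4\sqrt\mu\le\varepsilon$. □

### 2.6 The Learning Algorithm

**Proof of Theorem 2.1.** We first reduce to a regular target. Put $\gamma=\varepsilon/(8n)$ and $R=\{1,\dots,n\}$. For each $i\in R$, estimate within $\gamma$ the probability that $X$ is silent, has spikes only of inputs in $R$, and has a spike of input $i$. If some estimate is below $2\gamma$, remove this one input from $R$ and repeat.

Classify the silent patterns that contain a removed input according to the earliest removed input that they contain. This shows that their total probability is at most $3n\gamma=3\varepsilon/8$.

If $R$ is not empty at the end, a pattern has spikes only of inputs in $R$ with probability at least $\gamma$. Keeping only these examples, we obtain Poisson examples of a $\gamma$-regular neuron on $R$. We learn it with error $\varepsilon/2$ as described below. If $R$ is empty, only the label of the empty pattern is left to learn. Then $O(1/\varepsilon)$ examples suffice to make its contribution to the error at most $\varepsilon/2$.

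Let $(\hat w,\hat d,\hat\theta)$ be the result. Give each removed input the delay $0$ and the weight
$$|\hat\theta|+(8\Lambda T/\varepsilon)\sum_{i\in R}|\hat w_i|.$$
A spike of a removed input now makes the hypothesis fire, unless $|X|>8\Lambda T/\varepsilon$. The latter has probability at most $\varepsilon/8$. The total error is thus at most $3\varepsilon/8+\varepsilon/8+\varepsilon/2=\varepsilon$.

It remains to learn a $\gamma$-regular target $f$. Lemma 2.2 with accuracy $\xi_1$ replaces $f$ by a function $f'$ whose signs are known. If no input remains, $f'$ is constant and we output the majority label. Otherwise Theorem 2.5 with accuracy $\xi_2$ replaces $f'$ by a function $f''$ whose delays are known exactly. Theorem 2.8 then learns $f''$ with error $\varepsilon/4$. Idle inputs receive weight $0$. If $\xi_1,\xi_2\le\min(\gamma/4,\varepsilon/8)$, both $f'$ and $f''$ are $\gamma/2$-regular, and the error with respect to $f$ is at most $\varepsilon/2$.

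The last two steps receive labels of $f$ instead of labels of $f'$ and $f''$. We therefore choose the accuracies in reverse order. Let $s_3$ bound the number of examples drawn in the last step, and require $\xi_2\le1/(100s_3)$. Let $s_2$ be the resulting bound for the second step, and require $\xi_1\le1/(100(s_2+s_3))$. With probability at least $0.98$, neither step sees a wrong label. All these quantities are polynomial or inverse polynomial.

The algorithm succeeds with probability at least $0.9$. To obtain confidence $1-\delta$, run it $O(\log(1/\delta))$ times with accuracy $\varepsilon/2$, and select the best hypothesis on fresh examples. □

## 3 Learning for Neurons with Continuous Pulses

We now consider ongoing input and a potential
$$V(t)=\sum_{(i,s)\in X}h_i(t-s).$$
The unknown *response function* $h_i$ comprises the weight, the delay, and the shape of the pulse. We choose the unit of time so that all $h_i$ vanish outside $[0,1]$. The label tells whether $V$ reaches $\theta$ in $[0,T]$, where $T\ge2$. The learner sees the spikes in $[-2,T]$.

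We call $h_i$ *admissible* if it is continuous and piecewise continuously differentiable, does not change sign, and has a derivative of total variation at most $1$. The last bound merely fixes the unit of potential. It implies $|h_i'|\le1$ and $|h_i|\le1$. Suitably scaled and delayed triangular pulses are admissible. So are $\alpha$-functions and differences of exponentials, if their tails are cut off linearly.

**Theorem 3.1** *There is an algorithm with the following property. For all admissible response functions, all rates, and all $\varepsilon,\delta,\sigma\in(0,1)$, there is a set of thresholds of Lebesgue measure at most $\sigma$ outside which the algorithm finds, with probability at least $1-\delta$, a hypothesis with error at most $\varepsilon$. Its running time is polynomial in $n$, $T$, $\Lambda$, $1/\varepsilon$, $1/\sigma$, and $\log(1/\delta)$.*

The hypothesis is a neuron in discrete time. For an integer $K$ to be chosen later, put
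$$\eta=T/K\le1/\Lambda,\qquad m=\eta^{3/2},\qquad J=\lceil\eta^{-3}\rceil.$$
For each input $i$ and each $l=0,\dots,J-1$, let the vector $\phi(t)$ have a component that counts the spikes $(i,s)$ with $t-s\in[l/J,(l+1)/J)$. Let its last component be $-1$. A vector $u$ defines the hypothesis $g_u$, which outputs $1$ if $u\cdot\phi(k\eta)\ge0$ for some $k\in\{0,\dots,K\}$. The target corresponds to the vector $u^*$ with components $h_i(l/J)$ and $\theta$.

### 3.1 The Update Rule

Let $Y$ and $Y'$ be the labels for the windows $[0,T]$ and $[\eta,T+\eta]$. If they differ, the neuron fires near one of the two ends, but we do not know which. The following update is correct in either case.

Put $a_0=-u\cdot\phi(0)$ and $a_1=-u\cdot\phi(T+\eta)$. If both are positive, let
$$\Psi=\frac{a_0\,\phi(T+\eta)-a_1\,\phi(0)}{a_0+a_1}.$$
Otherwise let $\Psi=0$. Define the events
$$Z=\{Y\ne Y',\ a_0>0,\ a_1>0\},\qquad Z_k=\{Y=0,\ u\cdot\phi(k\eta)\ge0\},$$
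and put
$$b(u)=K\,\mathbb E[(Y'-Y)\Psi]-\sum_{k=0}^K\mathbb E[\phi(k\eta);Z_k],\qquad S(u)=K\Pr(Z)+\sum_{k=0}^K\Pr(Z_k).$$
Although $Y'$ is not observed, $b(u)$ can be estimated. By stationarity, $\mathbb E[Y'\Psi]=\mathbb E[Y\tilde\Psi]$, where $\tilde\Psi$ is formed from $\phi(-\eta)$ and $\phi(T)$ in place of $\phi(0)$ and $\phi(T+\eta)$.

**Lemma 3.2** *For all $\theta$ outside a set of measure at most $\sigma$, every $u$ satisfies*
$$u\cdot b(u)\le0\qquad\text{and}\qquad u^*\cdot b(u)\ge m\big(S(u)-40T\Lambda\sqrt\eta/\sigma\big).$$

**Proof.** The first inequality follows from $u\cdot\Psi=0$ and the definition of $Z_k$.

Call an interval of length $\eta$ *grazing* if $V<\theta$ at both ends and $V\ge\theta$ somewhere inside. Let $\chi(t)$ indicate that $t$ is an end of a grazing interval. Put $W(t)=u^*\cdot\phi(t)$ and
$$R(t)=|W(t)-V(t)+\theta|+\max(0,m-|V(t)-\theta|)+2|V(t)-\theta|\,\chi(t).$$
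This definition ensures that
$$\begin{aligned}-W(t)&\ge m-R(t)&&\text{if }V(t)<\theta,\\ W(t)&\ge m-R(t)&&\text{if }V(t)\ge\theta\text{ or }\chi(t)=1.\end{aligned} \tag{8}$$

We bound $\mathbb ER(t)$, which does not depend on $t$. The first term has mean at most $\Lambda/J\le\Lambda\eta^3$. The integral of the second over $\theta\in\mathbb R$ is $m^2=\eta^3$.

For the third term, let $\Omega$ be the variation of $V'$ on a fixed interval of length $\eta$. A spike $p$ contributes at most some $\omega_p\in[0,1]$, where $\int\omega_p\,dp\le\Lambda\eta$. Hence
$$\mathbb E\Omega^2\le\Lambda\eta+(\Lambda\eta)^2\le2\Lambda\eta.$$
If the interval is grazing, $V'$ takes both signs on it, so the values of $V$ on it differ by at most $\eta\Omega$. The thresholds for which it is grazing therefore have measure at most $\eta\Omega$, and for them $|V-\theta|\le\eta\Omega$ at its ends. Each $t$ is an end of two intervals. Thus the mean of the third term has integral at most $4\eta^2\,\mathbb E\Omega^2\le8\Lambda\eta^3$ over $\theta$.

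By Markov's inequality, outside a set of thresholds of measure at most $\sigma$,
$$\mathbb ER(t)\le10\Lambda\eta^3/\sigma.$$

If $Y'-Y=1$, then $V(0)<\theta$, and either $V(T+\eta)\ge\theta$ or $[T,T+\eta]$ is grazing. If $Y'-Y=-1$, then $V(T+\eta)<\theta$, and either $V(0)\ge\theta$ or $[0,\eta]$ is grazing. By (8), in both cases
$$(Y'-Y)\,u^*\cdot\Psi\ge m-R(0)-R(T+\eta)\qquad\text{on }Z.$$
The left side vanishes outside $Z$. On $Z_k$, (8) gives $-W(k\eta)\ge m-R(k\eta)$. Summing up,
$$u^*\cdot b(u)\ge mS(u)-(3K+1)\,\mathbb ER(0)\ge mS(u)-40T\Lambda\eta^2/\sigma.\qquad\square$$

### 3.2 Upper Bound for the Error

As in Lemma 2.2, let $c_i$ be the covariance of $f$ with the number of spikes of input $i$ in $[-1,T]$. Estimate it within $\kappa$. Either this reveals the sign of $h_i$, or $|c_i|\le2\kappa$ and we call $i$ idle. Call $u$ *sign-correct* if, for each input that is not idle, its components are zero or have the sign of $h_i$. In particular, $u^*$ is sign-correct.

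**Lemma 3.3** *Every sign-correct $u$ satisfies $\Pr(f=0)\Pr(f\ne g_u)\le3S(u)+4n\kappa$.*

**Proof.** Let $A$ be the event that the target fires in $[0,T-1]$. Let $G=\{g_u=0\}$, and let $M$ be the event that the target does not fire in $[T,2T]$.

Condition on the spikes before time $T-1$. They determine $A$ and are independent of $M$. Apply (2) to $1_G$ and $1_M$ as functions of the later spikes. For inputs that are not idle, the two differences have the same sign. The idle inputs contribute at least
$$-\int_{\text{idle}}\mathbb E|D_p1_M|\,dp=-\sum_{i\text{ idle}}|c_i|\ge-2n\kappa.$$
Since $\Pr(M)=\Pr(f=0)$, we obtain
$$\Pr(A\cap G)\Pr(f=0)\le\Pr(A\cap G\cap M)+2n\kappa.$$

By stationarity, the probability that $M$ holds and $u\cdot\phi\ge0$ at some multiple of $\eta$ in $[T,2T]$ is at most $\sum_k\Pr(Z_k)$. On the rest of $A\cap G\cap M$, we have $u\cdot\phi<0$ at all multiples of $\eta$ in $[0,2T]$. Move the window from $[0,T]$ to $[T,2T]$ in $K$ steps. The label changes in some step, so one of $K$ translates of $Z$ occurs. Hence $\Pr(A\cap G\cap M)\le S(u)$.

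The same bounds hold when $A$ is the event of firing in $[1,T]$. For this, condition on the spikes after time $0$ and use the window $[-T,0]$. Since $T\ge2$, the two versions of $A$ cover $\{f=1\}$. Finally, $\Pr(f=0,g_u=1)\le S(u)$. Adding the three contributions proves the lemma. □

**Proof of Theorem 3.1.** Take $\kappa=\varepsilon^2/(32n)$. Choose $K$ polynomially large, so that $40T\Lambda\sqrt\eta/\sigma\le\varepsilon^2/48$. Let $\theta$ lie outside the exceptional set of Lemma 3.2.

We test a hypothesis by estimating its error within $\varepsilon/4$, and output it if the estimate is at most $3\varepsilon/4$. A rejected hypothesis thus has error greater than $\varepsilon/2$.

Test the two constant hypotheses first. If both are rejected, both labels have probability greater than $\varepsilon/2$. On $[0,T]$, the value $|V|$ is bounded by the number of spikes in $[-1,T]$, whose mean is at most $2\Lambda T$. Markov's inequality gives $|\theta|\le4\Lambda T/\varepsilon$. Thus
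$$|u^*|\le U:=\sqrt{nJ}+4\Lambda T/\varepsilon.$$
If $u$ is sign-correct and $g_u$ is rejected, Lemma 3.3 gives $S(u)\ge\varepsilon^2/24$. Lemma 3.2 then gives $u^*\cdot b(u)\ge2\beta$, where $\beta=m\varepsilon^2/96$. Also, $|b(u)|\le(3K+1)(\Lambda+1)\le8K\Lambda$.

The rest is the classical Perceptron argument. Put $L=9K\Lambda$ and $k_0=\lceil3U^2L^2/\beta^2\rceil+1$. Start with $u=0$. As long as $g_u$ is rejected, add to $u$ an estimate of $b(u)$ with Euclidean error at most $\min(1/k_0,\beta/U)$. Then set all components that violate sign-correctness to zero. This last operation neither increases $|u|$ nor decreases $u\cdot u^*$.

Each of the first $k_0$ updates increases $u\cdot u^*$ by at least $\beta$. Since $u\cdot b(u)\le0$ and $|u|\le k_0L$, it increases $|u|^2$ by at most $2L+L^2\le3L^2$. After $k\le k_0$ updates we therefore have
$$k\beta\le UL\sqrt{3k},$$
which implies $k<k_0$. So the algorithm stops after polynomially many updates. Replacing each scalar estimate by a median of independent estimates gives confidence $1-\delta$. □

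## 4 Conclusions

We have shown that the worst-case intractability of training a spiking neuron disappears for stationary Poisson input. For rectangular pulses and periodic input, one bit per example suffices to find weights, delays, and a threshold of arbitrarily small error in polynomial time, for every target neuron. Thus neither the delays nor the unknown firing time is a computational obstacle in this setting. For ongoing input, learning remains possible when the pulses are continuous and their shapes are unknown.

The results have limits. The polynomials have large degree, and the algorithms are not proposed as models of synaptic plasticity. Theorem 3.1 excludes a small set of thresholds, and its hypothesis is a neuron in discrete time. Both proofs use stationarity and the possibility of adding a spike to a pattern. They therefore do not cover the binary and analog codings of Maass and Schmitt, in which each input fires at most once. Whether spiking neurons with these codings are learnable in polynomial time under the uniform distribution is not settled here.

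## References

Blum, A., Frieze, A., Kannan, R., and Vempala, S. (1998), A polynomial-time algorithm for learning noisy linear threshold functions, *Algorithmica* **22**, 35–52.

Blum, A., and Kalai, A. (1998), A note on learning from multiple-instance examples, *Machine Learning* **30**, 23–29.

Ding, J., and Mossel, E. (2014), Mixing under monotone censoring, *Electron. Commun. Probab.* **19**, no. 46.

Dunagan, J., and Vempala, S. (2008), A simple polynomial-time rescaling algorithm for solving linear programs, *Math. Program.* **114**, 101–114.

Goldreich, O., Goldwasser, S., Lehman, E., Ron, D., and Samorodnitsky, A. (2000), Testing monotonicity, *Combinatorica* **20**, 301–337.

Gütig, R., and Sompolinsky, H. (2006), The tempotron: a neuron that learns spike timing-based decisions, *Nature Neuroscience* **9**, 420–428.

Hoberg, R., and Rothvoss, T. (2017), An improved deterministic rescaling for linear programming algorithms, *in* "Integer Programming and Combinatorial Optimization," Springer. (arXiv:1612.04782.)

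Kane, D. M. (2014), The average sensitivity of an intersection of half spaces, *in* "Proceedings of the 46th Annual ACM Symposium on Theory of Computing," ACM Press, New York.

Last, G., and Penrose, M. D. (2011), Poisson process Fock space representation, chaos expansion and covariance inequalities, *Probab. Theory Related Fields* **150**, 663–690. (Numbering as in arXiv:0909.3205.)

Legenstein, R., Naeger, C., and Maass, W. (2005), What can a neuron learn with spike-timing-dependent plasticity?, *Neural Computation* **17**, 2337–2382.

Maass, W., and Schmitt, M. (1999), On the complexity of learning for spiking neurons with temporal coding, *Inform. and Comput.* **153**, 26–46.

Rostro, H., Cessac, B., Vasquez, J. C., and Viéville, T. (2009), Back-engineering of spiking neural networks parameters, arXiv:0905.4810.

Rubin, R., Monasson, R., and Sompolinsky, H. (2010), Theory of spike timing-based neural classifiers, *Phys. Rev. Lett.* **105**, 218102.

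Šíma, J., and Sgall, J. (2005), On the nonlearnability of a single spiking neuron, *Neural Computation* **17**, 2635–2647.

Valiant, L. G. (1984), A theory of the learnable, *Communications of the ACM* **27**, 1134–1142.
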